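\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hP}{\widehat{\mathbb{P}}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\hp}{\widehat{\pi}}
\newcommand{\hI}{\widehat{I}}
\newcommand{\hZ}{\widehat{Z}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dd}{\mathop{}\!\mathrm{d}}
\newcommand{\tr}{\operatorname{tr}}
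\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Stochastic filtering with realisable moment closures:\\ convergence rates for detectable additive-noise models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The conditional moments of a continuously observed diffusion satisfy an infinite hierarchy of stochastic equations. A truncation at order $n$ is called realisable if it evaluates the unclosed terms with some probability measure that has the current moments. We prove that realisability alone forces convergence to the optimal filter, for detectable models with Lipschitz coefficients, non-degenerate additive noise, and a sub-Gaussian initial law. The signal may be unstable. The mean error at time $T$ is $O(\sqrt{1+T}\,n^{-1/2}\log n)$ in the bounded Lipschitz metric. If the coefficients are analytic and Lipschitz on a complex strip, it is $O((1+T)\,e^{-c\sqrt n})$ for bounded analytic test functions. A rarely triggered reset makes the convergence uniform in time, at rates $n^{-\gamma}$ and $e^{-\gamma\sqrt n}$, respectively, for some $\gamma>0$. Without the reset, uniformity can fail at every order. The results cover the Gauss quadrature closure in one dimension, which we prove to be globally well posed, and an entropy closure in any dimension.
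\end{abstract}

\section{Introduction}
We consider filtering with continuous-time measurements for models of the form
\begin{equation}\label{equ:model}
\begin{split}
\dd X_t&=a(X_t)\dd t+\sigma\dd W_t,\qquad X_0\sim\mu,\\
\dd Y_t&=h(X_t)\dd t+\dd W'_t,\qquad\;\; Y_0=0,
\end{split}
\end{equation}
where $X_t\in\R^d$, $Y_t\in\R^{d_y}$, and the standard Wiener processes $W,W'$ and $X_0$ are independent. Throughout, $a$ and $h$ are globally Lipschitz, $\sigma$ is a constant invertible matrix, and initial laws have finite moments of all orders. Let $\pi_t$ be the law of $X_t$ given $\cY_t=\sigma(Y_s\colon s\le t)$, and write $\pi_t(f)=\int f\dd\pi_t$. For every polynomial $p$, the Kushner--Stratonovich equation~\cite{BC} reads
\begin{equation}\label{equ:ks}
\dd\pi_t(p)=\pi_t(Ap)\dd t+\pi_t\bigl(p\,(h-\pi_t(h))\bigr)\cdot\bigl(\dd Y_t-\pi_t(h)\dd t\bigr),
\end{equation}
where $A=a\cdot\nabla+\frac12\tr(\sigma\sigma^{\mathsf T}\nabla^2)$.

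The equations for the moments of degree at most $n$ are not closed, because their right-hand sides involve other expectations. Replacing these by functions of the retained moments is one of the oldest ways to build a non-linear filter. It goes back to Kushner~\cite{Kushner} and underlies the assumed density and projection filters~\cite{BHL}. The basic question is which closures approach $\pi_t$ as $n\to\infty$, how fast, and for how long.

Zhao and Sarmavuori~\cite{ZS} close the moment recursion by quadrature, for discrete-time measurements. Their convergence statement concerns a fixed step, has no rate, and assumes that the computed moment matrices stay positive definite. They ask how the error accumulates and whether it stays bounded in time, and they suggest that the same quadrature should give a convergent closure of Equation~\eqref{equ:ks}.

Two difficulties arise. In continuous time the quadrature acts at every instant, so one cannot add up one error per step. Moreover, the quadrature error depends on the tails of the \emph{approximate} filter, and Bayes' rule can inflate these tails.

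\subsection{Contributions}
We show that the choice of closure does not matter for convergence, provided that it comes from a probability measure. Assume that the model is detectable (Assumption~\ref{ass:detect}) and that $\mu$ is sub-Gaussian. Let $\hp$ be any realisable closure of order $n$ (Definition~\ref{def:closure}). We prove that
\begin{equation}\label{equ:intro}
\E\norm{\hp_T-\pi_T}_{\mathrm{BL}}\le C\sqrt{1+T}\,\frac{\log n}{\sqrt n},
\qquad
\E\norm{\hp_T-\pi_T}_{r}\le C\,(1+T)\,e^{-c\sqrt n}.
\end{equation}
The second bound requires $a$ and $h$ to be analytic and Lipschitz on a strip of half-width $r$, and its norm tests against bounded analytic functions on that strip. The constants do not depend on $n$, $T$, or the closure. The same bounds hold for the $L^1$ error of the likelihood (Theorem~\ref{thm:main} and Corollary~\ref{cor:rates}). The proof uses neither ergodicity of the signal nor stability of the filter.

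The main idea is to estimate the error under the law that the closure itself assigns to the measurements. Under this law the measurement update is a martingale, and the moments of the closure satisfy the same tail bounds as those of the signal. A duality argument then shows that this law is close to the true one.

Under the same assumptions we also address boundedness in time. If the moments are reset whenever one linear combination of them exceeds a threshold, then the error tends to zero uniformly in time. For dissipative drifts and bounded $h$ no reset is needed (Theorem~\ref{thm:uniform}). In general some safeguard is necessary: a filter that applies Gauss quadrature at short regular intervals almost surely loses an unstable linear signal, whatever its order (Proposition~\ref{prop:loss}).

Finally, we show that finite-dimensional realisable closures exist. In particular, for $d=1$ the Gauss closure has a global solution whose moment matrix stays positive definite (Proposition~\ref{prop:gauss}).

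\subsection{Structure}
Section~\ref{sec:closures} defines and constructs the closures. Section~\ref{sec:convergence} proves Equation~\eqref{equ:intro}, Section~\ref{sec:uniform} proves the time-uniform bounds, and Section~\ref{sec:example} gives the counterexample. Conclusions and related works are in Sections~\ref{sec:conclusions} and~\ref{sec:related}.

\section{Closures with moments}\label{sec:closures}
Let $\mathcal P_n$ be the polynomials of degree at most $n$. We write $\PP=\PP^\mu$ for the law of Equation~\eqref{equ:model}, $\PP^x$ when $\mu=\delta_x$, and $\QQ$ for the Wiener measure on paths of $Y$. On $\cY_t$, the measure $\PP^\mu$ has a strictly positive density $Z_t=Z^\mu_t$ with respect to $\QQ$. Hence all these measures have the same null sets in $\cY_t$.

\begin{definition}\label{def:closure}
A \emph{realisable closure} of order $n\ge2$ started from $\mu$ is a $(\cY_t)$-progressive process $(\hp_t)_{t<\zeta}$ of probability measures with finite moments such that, for every $p\in\mathcal P_n$,
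\begin{equation}\label{equ:closure}
\hp_t(p)=\mu(p)+\int_0^t\hp_s(Ap)\dd s+\int_0^t\hp_s\bigl(p\,(h-\hp_s(h))\bigr)\cdot\dd\hI_s,
\qquad \hI_t=Y_t-\int_0^t\hp_s(h)\dd s .
\end{equation}
The lifetime $\zeta$ is a stopping time, and $\int_0^\zeta|\hp_s(h)|^2\dd s=\infty$ on $\{\zeta<\infty\}$. For $t\ge\zeta$ we put $\hp_t=\delta_0$.
\end{definition}

The exact filter is a realisable closure of every order. If $h$ is bounded, then $\zeta=\infty$. Only the moments are required to be continuous in time, so the measure itself may jump.

\begin{example}[Sampled closure]\label{ex:sampled}
At times $0,\Delta,2\Delta,\ldots$, replace the current measure by a measurably chosen quadrature with positive weights that is exact on $\mathcal P_n$. Such rules exist in every dimension~\cite{BT}. Between these times, follow the exact filtering equation. This is the analogue of the filter in~\cite{ZS} for continuous measurements. Our bounds for it do not depend on $\Delta$.
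\end{example}

The next two closures are autonomous stochastic differential equations (SDEs) for the moments.

\subsection{Gauss closure}
Let $d=1$ and $n=2N-1\ge3$. Moments $m_0=1,m_1,\ldots,m_{n}$ with a positive definite Hankel matrix $G=(m_{i+j})_{0\le i,j<N}$ determine a unique Gauss rule $\hp=\sum_{i=1}^Nw_i\delta_{x_i}$. Its nodes $x_1<\cdots<x_N$ and weights $w_i>0$ are smooth functions of the moments~\cite{GW}. With this rule, Equation~\eqref{equ:closure} is an SDE with locally Lipschitz coefficients.

\begin{proposition}\label{prop:gauss}
If the support of $\mu$ has at least $N$ points, then this SDE has a unique strong solution for all $t\ge0$, and $G$ stays positive definite.
\end{proposition}

\begin{proof}
Let $\ell_i$ be the Lagrange polynomials of the nodes. Put $H_i=(1-2\ell_i'(x_i)(x-x_i))\ell_i^2$ and $\overline H_i=(x-x_i)\ell_i^2$. Every $p\in\mathcal P_n$ equals $\sum_i\bigl(p(x_i)H_i+p'(x_i)\overline H_i\bigr)$. Hence Equation~\eqref{equ:closure} is solved by
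\begin{equation}\label{equ:nodes}
\begin{split}
\dd w_i&=\frac{\sigma^2}{2}\hp(H_i'')\dd t+w_i\bigl(h(x_i)-\hp(h)\bigr)\cdot\dd\hI,\\
\dot x_i&=a(x_i)+\frac{\sigma^2}{2w_i}\hp(\overline H_i'')=a(x_i)+\sigma^2\sum_{j\ne i}\frac{2-r_{ij}}{x_i-x_j},
\end{split}
\end{equation}
where $r_{ij}=(w_j/w_i)\,\ell_i'(x_j)^2(x_i-x_j)^2$. Since $\ell_i'(x_j)\ell_j'(x_i)=-(x_i-x_j)^{-2}$, we have $r_{ij}r_{ji}=1$.

It remains to exclude explosion, which we do under $\QQ$. Recall that $\det G=\prod_iw_i\prod_{i<j}(x_i-x_j)^2$. Put $\varrho^2=(x_N^+)^2+(x_1^-)^2$, so that $|x_i|\le\varrho$ for all $i$.

The drift of $\log\det G$ has three parts. The terms with $a$ contribute $2\sum_{i<j}(a(x_i)-a(x_j))/(x_i-x_j)\ge-C_N$. The terms with $h$ contribute at least $-C_N(1+\varrho^2)$. If $\psi_0,\ldots,\psi_{N-1}$ are the orthonormal polynomials of $\hp$, then the terms with $\sigma^2$ contribute
\[
\frac{\sigma^2}{2}\sum_k\hp\bigl((\psi_k^2)''\bigr)=\sigma^2\mathcal I,\qquad \mathcal I=\sum_k\hp\bigl((\psi_k')^2\bigr),
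\]
because $\psi_k''$ is orthogonal to $\psi_k$. The quantity $\mathcal I$ is a trace, so we may compute it in the orthonormal basis $\ell_i/\sqrt{w_i}$. Using $r_{ij}+r_{ji}\ge2$, we get
\[
\mathcal I\ge\sum_{i\ne j}\frac{r_{ij}}{(x_i-x_j)^2}\ge\sum_{i\ne j}\frac1{(x_i-x_j)^2}.
\]

In Equation~\eqref{equ:nodes}, the terms with $r_{ij}$ pull the two extreme nodes inwards. Thus the derivative of $\varrho^2$ is at most $C(1+\varrho^2)+C_N\varrho\sqrt{\mathcal I}\le C_N(1+\varrho^2)+\sigma^2\mathcal I$.

Let $\mathcal V=\varrho^2-\log\det G+C_N'$. Since $\log\det G\le N^2\log(1+2\varrho)$, we can choose $C_N'$ so that $\mathcal V\ge1+\varrho^2/2$. The drift of $\mathcal V$ is then at most $C_N\mathcal V$. On a sublevel set of $\mathcal V$, the nodes are bounded and separated, and the weights are bounded below. Khasminskii's criterion concludes the proof.
\end{proof}

\subsection{A closure for multidimensional systems}
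For any $d$, let $\Upsilon(x)=|x|^{2n}$ and consider the densities $\rho_\lambda\propto\exp(\lambda-\Upsilon)$, where $\lambda\in\mathcal P_n$ has no constant term. They form a minimal exponential family in which every parameter is admissible. Hence the map from $\lambda$ to the moments of degrees $1,\ldots,n$ is a diffeomorphism onto the interior $\mathcal M$ of the set of moment vectors~\cite[Thm.~3.6]{Brown}.

The moments of any absolutely continuous law belong to $\mathcal M$, since such a law is not carried by the zero set of a non-zero polynomial. The \emph{entropy closure} takes $\hp$ to be the member of the family with the current moments.

\begin{proposition}\label{prop:entropy}
If $\mu$ has a density, then the maximal solution of the entropy closure in $\mathcal M$ is a realisable closure. In particular, it is global if $h$ is bounded.
\end{proposition}

\begin{proof}
The coefficients are smooth, so we only need to check the condition on the lifetime. Fix $T$ and $k$, and stop when $\int|\hp(h)|^2\dd s$ reaches $k$. Under a measure equivalent to $\QQ$ on $\cY_T$, the process $\hI$ is a Wiener process until stopping or explosion.

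The function $\mathcal V(m)=\hp(\log\rho_\lambda+\Upsilon)$ is the Legendre transform of the log-partition function. Its gradient is $\lambda$, and its Hessian is the inverse covariance matrix of the monomials. By It\^o's formula and Bessel's inequality, its drift is at most $\hp(A\lambda)+\frac12\hp(|h|^2)$.

Integration by parts gives $\hp(A\log\rho_\lambda)\le\norm{\operatorname{div}a}_\infty$. We also have $A\Upsilon+|h|^2\le C_n(1+\Upsilon)$. Gibbs' inequality relative to $e^{-\Upsilon/2}$ gives $\mathcal V\ge\frac12\hp(\Upsilon)-C_n$. Hence, after adding a constant, $\mathcal V$ is positive and has drift at most $C_n\mathcal V$.

A sequence of these laws with bounded $\mathcal V$ has bounded $\Upsilon$-moments and bounded entropy relative to $e^{-\Upsilon}$. A subsequence therefore converges, together with its moments of degree at most $n$, to an absolutely continuous law. Thus the sublevel sets of $\mathcal V$ are compact in $\mathcal M$, and Khasminskii's criterion shows that the stopped solution does not explode.
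\end{proof}

\section{Convergence analysis}\label{sec:convergence}
We use the following form of detectability. It may be checked after a linear change of coordinates, which does not affect Definition~\ref{def:closure}.

\begin{assumption}\label{ass:detect}
There are $K\in\R^{d\times d_y}$ and $c_0,C_0>0$ such that, for all $x,x'$,
\[
(x-x')\cdot\bigl(a(x)-a(x')-K(h(x)-h(x'))\bigr)\le-c_0|x-x'|^2+C_0 .
\]
\end{assumption}

The assumption holds for every Lipschitz drift if $h(x)=x$. It also holds for every detectable linear model with bounded Lipschitz terms added to $a$ and $h$. The case $K=0$ is that of a dissipative drift.

Assumption~\ref{ass:detect} is in force from now on. The constants $c,C>0$ may change between lines, but they never depend on $n$, on time, or on the closure. In this section they do not depend on $\mu$ or $\xi_0$ either.

Fix $\xi_0\in\R^d$, and define an observer $\xi$ and a tail statistic $U$ by
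\begin{equation}\label{equ:observer}
\dd\xi_t=a(\xi_t)\dd t+K\bigl(\dd Y_t-h(\xi_t)\dd t\bigr),
\qquad
U_t=\sum_{0\le k\le n/2}\frac{\theta^k}{k!}\,\hp_t\bigl(|x-\xi_t|^{2k}\bigr).
\end{equation}
Here $\theta\in(0,1/4]$ is any constant small enough for Lemma~\ref{lem:tails}. We put $U_t=\infty$ for $t\ge\zeta$, and
\[
\Lambda=U_0\le\mu\bigl(e^{\theta|x-\xi_0|^2}\bigr).
\]

\subsection{The law predicted by the closure}
The likelihood computed by the closure is
\[
\hZ_t=\exp\Bigl(\int_0^t\hp_s(h)\cdot\dd Y_s-\frac12\int_0^t|\hp_s(h)|^2\dd s\Bigr)\quad(t<\zeta),\qquad \hZ_t=0\quad(t\ge\zeta).
\]

\begin{lemma}\label{lem:law}
For every $T$, the formula $\dd\hP=\hZ_T\dd\QQ$ defines a probability measure on $\cY_T$. Under $\hP$, we have $\zeta>T$, and $\hI$ is a Wiener process.
\end{lemma}

\begin{proof}
Let $\tau_k$ be the time at which $\int|\hp(h)|^2\dd s$ reaches $k$, and let $\dd\hP^k=\hZ_{T\wedge\tau_k}\dd\QQ$. Under $\hP^k$, the process $e^{-Ct}\hp_t(1+|x|^2)$ stopped at $\tau_k$ is a positive local supermartingale. Hence the expectation of $\int_0^{T\wedge\tau_k}|\hp(h)|^2\dd s$ is bounded uniformly in $k$. It follows that $\E_\QQ\hZ_T\ge\hP^k(\tau_k>T)\to1$. So $\hZ$ is a martingale, and Girsanov's theorem applies.
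\end{proof}

We repeatedly use the following product rule. Suppose that $p_s\in\mathcal P_n$ has random coefficients with $\dd p_s=\alpha_s\dd s+\beta_s\cdot\dd\hI_s$. Then the drift of $\hp_s(p_s)$ under $\hP$ is
\begin{equation}\label{equ:product}
\hp_s\bigl(Ap_s+\alpha_s+(h-\hp_s(h))\cdot\beta_s\bigr).
\end{equation}

\begin{lemma}\label{lem:tails}
For all sufficiently small $\theta$, the following hold.
\begin{enumerate}
\item[(a)] $\hE\,U_t\le e^{-c_0t}\Lambda+C$.
\item[(b)] Let $j\ge0$ be an integer, and let $\dot o_s=a(o_s)$ with $o_j=\xi_j$. For every stopping time $\tau\in[j,j+1]$ and every integer $1\le k\le n/2$, we have $\hE\,\hp_\tau(|x-o_\tau|^{2k})\le\Lambda\,(Ck)^k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $z=x-\xi_t$ and $\phi(z)=|z|^{2k}$. By Equation~\eqref{equ:product}, the drift of $\hp_t(\phi)$ is the $\hp_t$-integral of
\[
\nabla\phi\cdot\bigl(a(x)-a(\xi_t)-K(h(x)-h(\xi_t))\bigr)+\tfrac12\tr\bigl((\sigma\sigma^{\mathsf T}+KK^{\mathsf T})\nabla^2\phi\bigr)
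\le-2c_0k|z|^{2k}+Ck^2|z|^{2k-2}.
\]
The terms with $\hp_t(h)$ have cancelled. Summing over $k$, the drift of $U_t$ is at most
\begin{equation}\label{equ:Udrift}
\sum_{0\le k\le n/2}\bigl(-2c_0k+C\theta(k+1)\bigr)\frac{\theta^k}{k!}\,\hp_t(|z|^{2k}).
\end{equation}
For small $\theta$, the bracket is at most $-c_0k$ when $k\ge1$. So the drift is at most $-c_0U_t+C$, and (a) follows by localisation and Fatou's lemma.

For (b), the same calculation without $K$ and the inequality $k|z|^{2k-2}\le|z|^{2k}+k^k$ show that
\[
e^{-Ck(s-j)}\bigl(\hp_s(|x-o_s|^{2k})+k^k\bigr)
\]
is a positive local supermartingale. By (a), its mean at time $j$ is at most $C\Lambda\,k!\,\theta^{-k}+k^k$.
\end{proof}

For the exact filter, $\hP=\PP$. Letting $n\to\infty$ in (a) therefore gives
\begin{equation}\label{equ:true-tails}
\sup_t\E\,e^{\theta|X_t-\xi_t|^2}\le\mu\bigl(e^{\theta|x-\xi_0|^2}\bigr)+C .
\end{equation}

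\subsection{The dual equation}
A change of the initial point can be moved into the noise. For $z\in\R^d$, let $\chi_s=(1-s)^+$ and
\begin{align*}
b_s(z)&=\Bigl(\sigma^{-1}\bigl(a(X_s+\chi_sz)-a(X_s)+z\bigr),\;h(X_s+\chi_sz)-h(X_s)\Bigr),\\
\cE(z)&=\exp\Bigl(\int_0^{1\wedge t}b_s(z)\cdot\dd(W_s,W'_s)-\frac12\int_0^{1\wedge t}b_s(z)\cdot b_s(z)\dd s\Bigr).
\end{align*}
Then $b_s(0)=0$ and $|b_s(z)-b_s(z')|\le C|z-z'|$. Under $\cE(z)\,\PP^x$, the pair $(X+\chi z,Y)$ solves Equation~\eqref{equ:model} from $x+z$. Thus, for bounded measurable $F$,
\begin{equation}\label{equ:shift}
\E^{x+z}F(X_t,Y_{[0,t]})=\E^x\bigl[F(X_t+\chi_tz,Y_{[0,t]})\,\cE(z)\bigr].
\end{equation}

For $0<r\le1$, let $\mathbb S_r=\{z\in\mathbb C^d\colon|\operatorname{Im}z|<r\}$. Let $\mathcal F_r$ be the holomorphic functions on $\mathbb S_r$ that are real on $\R^d$ and bounded by one. For a signed measure $\nu$, put $\norm{\nu}_r=\sup_{f\in\mathcal F_r}|\nu(f)|$. The norm $\norm{\cdot}_{\mathrm{TV}}$ uses all $|f|\le1$ instead, and $\norm{\cdot}_{\mathrm{BL}}$ uses those that are also $1$-Lipschitz.

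Let $a_r,h_r$ be holomorphic on $\mathbb S_r$ and real on $\R^d$, with
\begin{equation}\label{equ:approx}
\sup_{\mathbb S_r}\bigl(|\nabla a_r|+|\nabla h_r|\bigr)\le L,\qquad \sup_{\R^d}\bigl(|a-a_r|+|h-h_r|\bigr)\le\eta\le1 .
\end{equation}
These functions appear only in the analysis. Constants may depend on $L$, but not on $r$ or $\eta$. Write $A_r$ for the generator with drift $a_r$.

We call $F(x,Y)=\sum_l\Phi_l(Y)f_l(x)$ a \emph{test variable} if the sum is finite, $f_l\in\mathcal F_r$, and the $\Phi_l$ are real trigonometric polynomials in finitely many values of $Y$ on $[0,T]$ with $\sum_l|\Phi_l|\le1$.

\begin{lemma}\label{lem:dual}
For each test variable $F$, there are bounded adapted processes $u_s(x)$ and $v_s(x)$, holomorphic in $x\in\mathbb S_r$ and real on $\R^d$, such that
\begin{equation}\label{equ:dual}
\dd u_s=-(A_ru_s+h_r\cdot v_s)\dd s+v_s\cdot\dd Y_s,\qquad u_T=F .
\end{equation}
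Moreover, $|u_s|\le1$ on $\R^d$ and $|u_s|\le C$ on $\mathbb S_r$, where $C$ does not depend on $F$ or $T$.
\end{lemma}

\begin{proof}
In this proof, expectations refer to the model with coefficients $a_r,h_r$. Let $u_s(x)$ be the expectation of $F(X_T,Y)$ when $Y_{[0,s]}$ is frozen and the model is started from $X_s=x$.

Apply Equation~\eqref{equ:shift} from time $s$. Its right-hand side is holomorphic in $z\in\mathbb S_r$. For complex $z$, the modulus $|\cE(z)|$ is the stochastic exponential of $\operatorname{Re}b(z)$ multiplied by $\exp(\frac12\int|\operatorname{Im}b(z)|^2)$. So its mean is at most $e^{C|z|^2}$. The extensions obtained from different real $x$ agree by the identity theorem. Taking $z$ purely imaginary proves the bounds on $u$.

Now expand $F=\sum_\vartheta g_\vartheta(x)\,e^\vartheta_T$, where $e^\vartheta_s=\exp(\mathrm i\int_0^s\vartheta\cdot\dd Y)$ and $\vartheta$ ranges over finitely many step functions. Then $u_s=\sum_\vartheta e_s^\vartheta\varphi_\vartheta(s,\cdot)$, with
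\[
\varphi_\vartheta(s,x)=\E\Bigl[g_\vartheta(X_T)\exp\int_s^T\bigl(\mathrm i\vartheta_t\cdot h_r(X_t)-\tfrac12|\vartheta_t|^2\bigr)\dd t\Bigm|X_s=x\Bigr].
\]
Each $\varphi_\vartheta$ is bounded and holomorphic on $\mathbb S_r$ by the same argument. It solves the Feynman--Kac equation
\[
\partial_s\varphi+A_r\varphi+\bigl(\mathrm i\vartheta\cdot h_r-\tfrac12|\vartheta|^2\bigr)\varphi=0
\]
on $\R^d$, and hence on $\mathbb S_r$. It\^o's formula gives Equation~\eqref{equ:dual} with $v_s=\sum_\vartheta\mathrm i\vartheta_se_s^\vartheta\varphi_\vartheta(s,\cdot)$. The terms occur in conjugate pairs, so $v_s$ is real on $\R^d$.
\end{proof}

The closure can only be tested against polynomials, so we need to approximate $u$ and $v$. Let $n\ge16d$ and $n^{-1/2}\le r\le1$. Put $k=\lfloor n/(8d)\rfloor$ and $R=R_0\sqrt n$, where $R_0\ge1$ is a constant. Let $\Pi$ truncate the tensor Chebyshev series on $[-R,R]^d$ at degree $k$ in each variable, and let
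\[
D=\{z\in\mathbb C^d\colon|\operatorname{Re}z|_\infty\le2R,\ |\operatorname{Im}z|\le r/2\}.
\]

\begin{lemma}\label{lem:cheb}
If $g$ is holomorphic near $D$ and $|g|\le1$ on $D$, then for $|\alpha|\le2$,
\begin{align*}
|\partial^\alpha(g-\Pi g)(z)|&\le n^Ce^{-cr\sqrt n},&& z\in[-R,R]^d,\\
|\partial^\alpha\Pi g(z)|&\le n^C(2|z|/R)^{dk},&& z\in\R^d\setminus[-R,R]^d .
\end{align*}
\end{lemma}

\begin{proof}
The set $D$ contains the product of the scaled Bernstein ellipses with parameter $e^\omega$, where $R\sinh\omega=r/(2\sqrt d)$. Hence the Chebyshev coefficient with multi-index $\mathbf j$ is at most $2^de^{-\omega|\mathbf j|}$ in modulus~\cite[Thm.~8.1]{Trefethen}. We have $\omega^{-1}\le Cn$ and $\omega k\ge cr\sqrt n$. The first two derivatives of the $j$th Chebyshev polynomial are at most $j^4$ on $[-1,1]$. Summing the omitted terms gives the first bound.

The second bound follows because a polynomial of degree at most $k$ that is bounded by one on $[-1,1]$ is bounded by $(2|t|)^k$ for $|t|\ge1$.
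\end{proof}

\subsection{The error bound}

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass:detect} and Equation~\eqref{equ:approx} hold. Then every realisable closure of order $n$ satisfies, for all $T\ge0$,
\begin{equation}\label{equ:main}
\E_\QQ|\hZ_T-Z_T|+\E\norm{\hp_T-\pi_T}_r\le C\Bigl(\eta\sqrt T+\Lambda\,(1+T)\,n^Ce^{-cr\sqrt n}\Bigr).
\end{equation}
In particular, the right-hand side also bounds $\PP(\zeta\le T)$.
\end{theorem}

\begin{proof}
Write $\delta$ for a quantity of the form $n^Ce^{-cr\sqrt n}$, whose constants change finitely many times. The left-hand side is at most four. We may therefore assume that $n\ge16d$, $r\ge n^{-1/2}$, $\eta\sqrt T\le1$, and $\Lambda(1+T)\delta\le1$.

Fix a test variable $F$. In Steps 1 and 2 we work on one interval $[j,(j+1)\wedge T]$, in the coordinate $z=x-o_s$ of Lemma~\ref{lem:tails}(b). We regard $u_s$, $v_s$, and $\hp_s$ as functions and measures in $z$, and we put
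\[
\widetilde A=A-a(o_s)\cdot\nabla,\quad \widetilde A_r=A_r-a(o_s)\cdot\nabla,\quad \widetilde h=h-h(o_s),\quad \widetilde h_r=h_r-h(o_s).
\]
All their coefficients are bounded by $C(1+|z|)$, however large $o_s$ is. At fixed $z$, Equation~\eqref{equ:dual} becomes
\begin{equation}\label{equ:dual-moving}
\dd u_s=-\bigl(\widetilde A_ru_s+(\widetilde h_r-\hp_s(\widetilde h))\cdot v_s\bigr)\dd s+v_s\cdot\dd\hI_s .
\end{equation}

\emph{Step 1: the size of $v$.} Let $z$ be within distance $r/4$ of $D$. Cauchy's estimates give $|\widetilde A_ru_s(z)|\le n^C$. By It\^o's formula for the bounded process $|u_s(z)|^2$,
\[
\hE\int|v_s(z)|^2\dd s\le n^C+C\,\hE\int\bigl(n^C+|\hp_s(\widetilde h)|\bigr)|v_s(z)|\dd s .
\]
Lemma~\ref{lem:tails}(b) gives $\hE|\hp_s(\widetilde h)|^2\le C\Lambda$. By Young's inequality, the left-hand side is at most $\Lambda n^C$. We integrate over $z$ and use the sub-mean value property on balls of radius $r/4$. With $B_s=1+\sup_D|v_s|$, this yields
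\begin{equation}\label{equ:B}
\hE\int B_s^2\dd s\le\Lambda\,n^C ,
\end{equation}
uniformly in $F$.

\emph{Step 2: the residual.} Let $p_s=\Pi u_s$ and $q_s=\Pi v_s$. Both $p_s$ and $p_s^2$ belong to $\mathcal P_n$. Apply the linear map $\Pi$ to Equation~\eqref{equ:dual-moving}, and then use Equation~\eqref{equ:product}. The drifts of $\hp_s(p_s)$ and $\hp_s(p_s^2)$ are, respectively,
\begin{equation}\label{equ:drifts}
\hp_s(\mathcal R_s)\qquad\text{and}\qquad\hp_s\bigl(2p_s\mathcal R_s+S_s^2\bigr),
\end{equation}
where
\[
\mathcal R_s=\widetilde Ap_s+\widetilde h\cdot q_s-\Pi\bigl(\widetilde A_ru_s+\widetilde h_r\cdot v_s\bigr),\qquad S_s^2=|\sigma^{\mathsf T}\nabla p_s|^2+|q_s|^2 .
\]
On the cube $[-R,R]^d$ we write
\begin{multline*}
\mathcal R_s=(a-a_r)\cdot\nabla p_s+(h-h_r)\cdot q_s\\
+\widetilde A_r(p_s-u_s)+\widetilde h_r\cdot(q_s-v_s)+(\mathrm{id}-\Pi)\bigl(\widetilde A_ru_s+\widetilde h_r\cdot v_s\bigr).
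\end{multline*}
Let $\Gamma(z)=(2|z|/R)^{2dk+1}$ outside the cube, and $\Gamma=0$ on it. Lemma~\ref{lem:cheb} gives $|p_s|\le1+\delta\le2$ on the cube. It also gives, on all of $\R^d$,
\begin{equation}\label{equ:residual}
\begin{split}
(1+|p_s|)\,|\mathcal R_s|&\le C\eta S_s+B_s(\delta+n^C\Gamma),\\
|p_s-u_s|+|p_s^2-u_s^2|&\le\delta+n^C\Gamma .
\end{split}
\end{equation}
Since $4dk+2\le n$, Lemma~\ref{lem:tails}(b) lets us fix $R_0$ so large that
\begin{equation}\label{equ:Gamma}
\hE\,\hp_s(\Gamma^2)\le\Lambda\,(C/R_0^2)^{2dk+1}\le\Lambda\,e^{-2n}.
\end{equation}

The same lemma shows that the drifts in Equation~\eqref{equ:drifts} are integrable, because $u$ and $v$ are bounded. It also shows that $\hp_\tau(p_\tau)$ and $\hp_\tau(p_\tau^2)$ are bounded in $L^2(\hP)$ over stopping times $\tau$. Hence the local martingale parts have mean zero.

\emph{Step 3: summation over time.} Let $\mathcal S=\hE\int_0^T\hp_s(S_s^2)\dd s$, which is finite. Equations~\eqref{equ:B}, \eqref{equ:residual}, and~\eqref{equ:Gamma} and the Cauchy--Schwarz inequality give
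\[
\hE\int_0^T\hp_s\bigl((1+|p_s|)|\mathcal R_s|\bigr)\dd s\le C\eta\sqrt{T\mathcal S}+\Lambda(1+T)\delta .
\]
At the ends of each interval we may replace $\hp_s(p_s)$ and $\hp_s(p_s^2)$ by $\hp_s(u_s)$ and $\hp_s(u_s^2)$, at a cost of $\Lambda\delta$ in mean. The latter two quantities do not depend on the coordinate, so their increments telescope.

The second drift in Equation~\eqref{equ:drifts} and the bound $|u_T|\le1$ now give
\[
\mathcal S\le1+C\eta\sqrt{T\mathcal S}+C\Lambda(1+T)\delta,
\]
whence $\mathcal S\le C$. The first drift then gives
\begin{equation}\label{equ:weak}
\bigl|\hE\,\hp_T(F)-\mu\bigl(p_0(\cdot-\xi_0)\bigr)\bigr|\le\kappa,\qquad \kappa=C\bigl(\eta\sqrt T+\Lambda(1+T)\delta\bigr).
\end{equation}

\emph{Step 4: comparison with the filter.} The polynomial $p_0$ does not depend on the closure. The exact filter is a closure with $\hP=\PP$, so Equation~\eqref{equ:weak} holds for it too. Therefore
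\[
\bigl|\E_\QQ\bigl[(\hZ_T\hp_T-Z_T\pi_T)(F)\bigr]\bigr|\le2\kappa .
\]

This extends to all $\cY_T$-measurable $\Phi_l$ with $\sum_l|\Phi_l|\le1$. Indeed, such a vector is a limit in probability of continuous periodic functions of finitely many values of $Y$ satisfying the same constraint, and Fej\'er means preserve the constraint. Since $\mathcal F_r$ is separable for locally uniform convergence, we can choose a nearly maximising $f$ measurably in $Y$. We obtain
\[
\E_\QQ\norm{\hZ_T\hp_T-Z_T\pi_T}_r\le2\kappa .
\]
Taking $f=1$ gives $\E_\QQ|\hZ_T-Z_T|\le2\kappa$. The triangle inequality then gives $\E_\QQ[Z_T\norm{\hp_T-\pi_T}_r]\le4\kappa$. The last claim holds because $\hZ_T=0$ on $\{\zeta\le T\}$.
\end{proof}

\begin{corollary}\label{cor:rates}
Under Assumption~\ref{ass:detect}, every realisable closure of order $n$ satisfies the following.
\begin{enumerate}
\item[(a)] $\E_\QQ|\hZ_T-Z_T|+\E\norm{\hp_T-\pi_T}_{\mathrm{BL}}\le C\Lambda\sqrt{1+T}\;n^{-1/2}\log n$.
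\item[(b)] If $a$ and $h$ extend holomorphically to $\mathbb S_r$ with bounded derivatives, then
\[
\E_\QQ|\hZ_T-Z_T|+\E\norm{\hp_T-\pi_T}_r\le C\Lambda\,(1+T)\,e^{-c\sqrt n},
\]
with constants that may depend on $r$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (b), take $\eta=0$. For (a), let $a_r,h_r$ be the convolutions of $a,h$ with $\mathcal N(0,r^2I)$. Then Equation~\eqref{equ:approx} holds for small $r$, with $L\le C$ and $\eta\le Cr$. The same convolution of test functions gives
\[
\norm{\hp_T-\pi_T}_{\mathrm{BL}}\le2\norm{\hp_T-\pi_T}_r+2r\sqrt d .
\]
Choose $r=C'n^{-1/2}\log n$ with $C'$ so large that $n^Ce^{-cr\sqrt n}\le1/n$. This proves (a) for large $n$ and $1+T\le n$. In the remaining cases the bound is trivial.
\end{proof}

The dependence on $n$ in (a) is optimal up to the logarithm. If $\mu=\mathcal N(0,1)$, the Gauss closure starts from the Gauss--Hermite nodes, which are at least $c/\sqrt n$ apart. Testing with the distance to the nodes, capped at one, gives an error of at least $c/\sqrt n$.

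\begin{remark}
Assumption~\ref{ass:detect} enters the proof only through Lemma~\ref{lem:tails}(b). Without it, we can take $K=0$ and $o=\xi$, and apply the proof of that part on all of $[0,T]$. Thus Theorem~\ref{thm:main} holds for every model of the form~\eqref{equ:model}, with constants that depend on $T$.
\end{remark}

\section{Filtering uniformly in time}\label{sec:uniform}
In this section we assume that $\mu(e^{\theta|x-\xi_0|^2})<\infty$, and constants may depend on this number. We treat the two cases of Corollary~\ref{cor:rates} together. In case (a), let $\varepsilon=n^{-1/2}\log n$ and $\norm{\cdot}=\norm{\cdot}_{\mathrm{BL}}$. In case (b), let $\varepsilon=e^{-c\sqrt n}$ and $\norm{\cdot}=\norm{\cdot}_r$. In both cases the bound of the corollary is at most $C\Lambda(1+T)\varepsilon$.

\begin{algorithm}[Moment filter with resets]\label{alg:reset}
Fix $\beta>0$, and put $\Lambda_n=\varepsilon^{-\beta}$.
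\begin{enumerate}
\item Run the observer $\xi$ and a realisable closure of order $n$ started from $\mu$.
\item At each integer time $j\ge1$, compute $U_j$ from the moments by Equation~\eqref{equ:observer}.
\item If $U_j>\Lambda_n$, start a new closure from $\mathcal N(\xi_j,I)$.
\end{enumerate}
\end{algorithm}

We need two facts about the exact filter. The first is that it forgets its initial law. Write $\pi^\nu$ for the filter started from $\nu$.

\begin{lemma}\label{lem:stability}
Let $\nu_0,\nu_1$ be initial laws, and let $m=1+(\nu_0+\nu_1)(|x-\xi_0|^2)$. Then
\[
\E_\QQ\bigl[\min(Z_t^{\nu_0},Z_t^{\nu_1})\,\norm{\pi_t^{\nu_0}-\pi_t^{\nu_1}}_{\mathrm{TV}}\bigr]\le C\,m\,e^{-ct}.
\]
\end{lemma}

\begin{proof}
Let $T=\lfloor t\rfloor$, and assume without loss of generality that $T\ge2$. Draw a fair bit $J$ and start the model from $\nu_J$. Let $(\widetilde J,\widetilde X)$ be a conditionally independent copy of $(J,X)$ given $\cY_t$.

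For $|f|\le1$, possibly depending on $Y$, put $\Xi=(J-\widetilde J)(f(X_t)-f(\widetilde X_t))$. With $w=Z_t^{\nu_1}/(Z_t^{\nu_0}+Z_t^{\nu_1})$, we have
\[
\E[\Xi\mid\cY_t]=2w(1-w)\,(\pi_t^{\nu_1}-\pi_t^{\nu_0})(f).
\]
The law of $Y$ has density $(Z_t^{\nu_0}+Z_t^{\nu_1})/2$. It therefore suffices to bound $\E\,\Xi$ by $Cme^{-ct}$.

Let $g(x,x',y)$ be a positive, jointly measurable density of $(X_1,Y_{[0,1]})$ under $\PP^x$, relative to Lebesgue measure times $\QQ$. It exists by Girsanov's theorem. Write $g_j(x,x')$ for its value at the increments of $Y$ over $[j,j+1]$, and put
\[
\Theta_j=\frac{g_j(\widetilde X_j,X_{j+1})}{g_j(X_j,X_{j+1})}\,\frac{g_j(X_j,\widetilde X_{j+1})}{g_j(\widetilde X_j,\widetilde X_{j+1})},\qquad1\le j<T .
\]
Exchange $(X_{j+1},\ldots,X_T,X_t)$ with its copy. This multiplies the conditional density of the two sampled paths by $\Theta_j$, changes the sign of $\Xi$, and leaves the other $\Theta_i$ unchanged. The exchanges commute. Averaging over the group that they generate gives
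\begin{equation}\label{equ:swap}
\E\,\Xi\le2\,\E\prod_{j=1}^{T-1}\frac{|1-\Theta_j|}{1+\Theta_j}.
\end{equation}

Fix $\ell\ge1$. Let $H_j$ be the essential supremum over $|z|\le2\ell$ of the ratio $g_j(X_j+z,X_{j+1})/g_j(X_j,X_{j+1})$ and of its inverse. By Equation~\eqref{equ:shift}, this ratio is a conditional expectation of $\cE(z)$. Since $b(z)$ is Lipschitz, the maps $z\mapsto\cE(z)^{\pm1}$ are Lipschitz from this ball into every $L^p$, uniformly in the starting point. Kolmogorov's continuity criterion and Jensen's inequality therefore bound the mean of $H_j$, given $(X,Y)$ up to time $j$, by a constant $C_\ell$.

Call $j$ \emph{good} for $X$ if $H_j\le100\,C_\ell$ and $|X_j-\xi_j|\le\ell$. The first condition fails with conditional probability at most $1/100$. So it fails for more than one eighth of the indices with probability at most $Ce^{-cT}$.

For the second condition, put $\mathcal V_j=\ell^2+|X_j-\xi_j|^2$. By Assumption~\ref{ass:detect}, the conditional mean of $\mathcal V_{j+1}$ is at most
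\[
\ell^2+e^{-2c_0}|X_j-\xi_j|^2+C .
\]
This is always at most $(1+C\ell^{-2})\mathcal V_j$. If $\ell$ is large and the condition fails at $j$, it is at most $e^{-c_1}\mathcal V_j$, where $c_1>0$ does not depend on $\ell$. Hence the number $M$ of failures satisfies $\E\,e^{c_1M}\le m\,(1+C\ell^{-2})^T$. For a large fixed $\ell$, we get $\PP(M>(T-1)/8)\le Cme^{-cT}$.

The pair $(\widetilde X,Y)$ has the same law as $(X,Y)$. Thus, outside an event of probability $Cme^{-cT}$, at least half of the indices are good for both copies. At such an index $|X_j-\widetilde X_j|\le2\ell$. Since both variables have conditional densities given $\cY_t$, almost surely $\Theta_j^{\pm1}\le(100\,C_\ell)^2$ there. Equation~\eqref{equ:swap} concludes the proof.
\end{proof}

The second fact transfers estimates from a wrong initial law to the true one. At an integer time $j$, we write $\E_j^\nu$ and $\PP_j^\nu$ for integration over the future of $Y$ when its past is frozen and $X_j\sim\nu$. Thus $\E[\,\cdot\mid\cY_j]=\E_j^{\pi_j}$. Put $\phi_j(x)=e^{-|x-\xi_j|^2}$.

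\begin{lemma}\label{lem:transfer}
There are $\beta_0,\gamma_0>0$ with the following property. Let $\rho\in(0,1)$, let $\nu$ be a $\cY_j$-measurable law, and let $\Phi\in[0,1]$ be $\cY_t$-measurable for some $t\ge j$. If $\nu(\phi_j)\ge\rho^{\beta_0}$ and $\E_j^\nu\Phi\le\rho$ on an event $E\in\cY_j$, then $\E[1_E\Phi]\le C\rho^{\gamma_0}$.
\end{lemma}

\begin{proof}
Let $\mathcal B$ be the ball around $\xi_j$ with squared radius $\log(2\rho^{-\beta_0})$. On $E$ we have $\nu(\mathcal B)\ge\rho^{\beta_0}/2$. So some $x'\in\mathcal B$ satisfies $\E_j^{x'}\Phi\le2\rho^{1-\beta_0}$. For $x\in\mathcal B$, Equation~\eqref{equ:shift} and the Cauchy--Schwarz inequality give
\[
\E_j^x\Phi\le e^{C|x-x'|^2}\bigl(\E_j^{x'}\Phi\bigr)^{1/2}\le C\rho^{1/4},
\]
provided that $\beta_0$ is small. Finally, $\PP(X_j\notin\mathcal B)\le C\rho^{\theta\beta_0}$ by Equation~\eqref{equ:true-tails}.
\end{proof}

\begin{theorem}\label{thm:uniform}
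Suppose that Assumption~\ref{ass:detect} holds and that $\mu(e^{\theta|x-\xi_0|^2})<\infty$. In either case of Corollary~\ref{cor:rates}, for every sufficiently small $\beta$ there are $C,\gamma>0$ such that Algorithm~\ref{alg:reset} satisfies, for all $n$,
\[
\sup_{t\ge0}\E\norm{\hp_t-\pi_t}+\sup_{j\ge1}\PP(\text{a reset occurs at time }j)\le C\varepsilon^\gamma .
\]
If $K=0$ and $h$ is bounded, then $\sup_{t\ge0}\E\norm{\hp_t-\pi_t}\le C\varepsilon^\gamma$ holds for every realisable closure, without resets.
\end{theorem}

\begin{proof}
We may assume that $n$ is large and $\beta\le1/4$. Let $T_0=\lceil C_1\log(1/\varepsilon)\rceil$, with $C_1$ so large that the exponentials in Lemmas~\ref{lem:tails}(a) and~\ref{lem:stability} are at most $\varepsilon$ at time $T_0$.

Below, $\hp_j$ and $U_j$ denote the values after a possible reset, so $U_j\le\Lambda_n$. At time zero and after a reset, $U_j$ is at most a constant $C_*$. Let $\hp^{(j)}$ and $U^{(j)}$ denote the continuation from time $j$ without further resets. Given $\cY_j$, it is a closure started from $\nu=\hp_j$, so Section~\ref{sec:convergence} applies to it under $\PP_j^\nu$.

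We first note that, for $1\le\Lambda'\le\Lambda_n$,
\begin{equation}\label{equ:mass}
U_j\le\Lambda'\quad\Longrightarrow\quad\hp_j(\phi_j)\ge\tfrac12(4\Lambda')^{-1/\theta}.
\end{equation}
Indeed, $s=\log(4\Lambda')\le n/4$, so Markov's inequality for the Poisson law gives $\sum_{k\le n/2}s^k/k!\ge e^s/2=2\Lambda'$. Hence at least half of the mass of $\hp_j$ lies in $\{\theta|x-\xi_j|^2\le s\}$.

\emph{Step 1: recovery.} We claim that, for $T_0\le t-j\le T_0+1$,
\begin{equation}\label{equ:recover}
\E\Bigl[1_{\{U_j\le\Lambda_n\}}\Bigl(\norm{\hp_t^{(j)}-\pi_t}+1_{\{U_t^{(j)}>\varepsilon^{-1/2}\}}\Bigr)\Bigr]\le C\varepsilon^{\gamma_1},
\end{equation}
where $\gamma_1>0$ does not depend on $\beta$.

Let $\rho=\varepsilon^{1/4}$. Let $\pi^\nu$ be the exact filter started from $\nu$ at time $j$, and let $\mathcal L$ be the likelihood ratio of $\PP_j^\nu$ to $\PP_j^{\pi_j}$ on $\cY_t$. On $\{U_j\le\Lambda_n\}$, each of
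\[
\tfrac12\norm{\hp_t^{(j)}-\pi_t^\nu},\qquad 1_{\{U_t^{(j)}>\varepsilon^{-1/2}\}},\qquad 1_{\{\mathcal L<\rho\}}
\]
has $\E_j^\nu$-mean at most $\rho$. For the first, Corollary~\ref{cor:rates} gives the bound $C\Lambda_nT_0\varepsilon$. For the second, Lemma~\ref{lem:tails}(a) gives $C\varepsilon^{1/2}$ under $\hP$, and the likelihood bound adds $C\Lambda_nT_0\varepsilon$. For the third, the bound follows from the definition of $\mathcal L$.

If $\beta<\theta\beta_0/4$, then Equation~\eqref{equ:mass} lets us apply Lemma~\ref{lem:transfer} to all three variables. Moreover, Lemma~\ref{lem:stability} and Equation~\eqref{equ:true-tails} give
\[
\E\bigl[1_{\{U_j\le\Lambda_n,\;\mathcal L\ge\rho\}}\norm{\pi_t^\nu-\pi_t}_{\mathrm{TV}}\bigr]\le C\rho^{-1}\Lambda_n\varepsilon\le C\varepsilon^{1/2}.
\]
This proves Equation~\eqref{equ:recover}.

\emph{Step 2: a good state rarely leads to a reset.} Let $0<i-j\le2T_0$. Suppose that on an event $E\in\cY_j$ we have
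\begin{equation}\label{equ:good}
U_j\le\varepsilon^{-1/2},\qquad e^{-c_0(i-j)}U_j\le C_*,\qquad\hp_j(\phi_j)\ge\Lambda_n^{-\beta_0/2}.
\end{equation}
On $E$, Lemma~\ref{lem:tails}(a) and Corollary~\ref{cor:rates} give
\[
\PP_j^\nu\bigl(U_i^{(j)}>\Lambda_n\bigr)\le C\Lambda_n^{-1}+CT_0\varepsilon^{1/2}\le\Lambda_n^{-1/2}.
\]
Lemma~\ref{lem:transfer} then yields $\PP(E\cap\{U_i^{(j)}>\Lambda_n\})\le C\Lambda_n^{-\gamma_0/2}$.

\emph{Step 3: resets are rare.} Consider a reset at time $i$, and count time zero as a reset. Suppose first that the previous reset occurred at some $j\ge i-2T_0$. Then $U_j\le C_*$, and Equation~\eqref{equ:good} holds by Equation~\eqref{equ:mass}. By Step 2, these cases have total probability at most $CT_0\Lambda_n^{-\gamma_0/2}$.

Otherwise, apply Equation~\eqref{equ:recover} from time $i-2T_0$ to time $j=i-T_0$. The function $\phi_j/e$ is an admissible test function for either norm. By Jensen's inequality and Equation~\eqref{equ:true-tails}, we also have $\PP(\pi_j(\phi_j)<s)\le Cs^\theta$. Hence the probability that there is no reset in $[i-2T_0,i)$ and that Equation~\eqref{equ:good} fails is at most
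\[
C\varepsilon^{\gamma_1}\Lambda_n^{\beta_0/2}+C\Lambda_n^{-\theta\beta_0/2}.
\]
Choose $\beta<\gamma_1/\beta_0$ and apply Step 2 once more. The probability of a reset at time $i$ is then at most $C\varepsilon^{\gamma_2}$, for some $\gamma_2>0$.

\emph{Step 4: conclusion.} For $t\ge T_0$, use Equation~\eqref{equ:recover} with $j=\lfloor t\rfloor-T_0$. For $t<T_0$, use Corollary~\ref{cor:rates} with $j=0$. In both cases $\hp_t=\hp_t^{(j)}$ outside an event of probability $CT_0\varepsilon^{\gamma_2}$. This proves the first statement.

Now let $K=0$, let $h$ be bounded, and make no resets. Under $\PP$, the drift of $U_t$ exceeds its drift under $\hP$ by at most $4\norm h_\infty^2U_t$. After adding this to Equation~\eqref{equ:Udrift}, the bracket is at most $-2$ for all $k\ge k_0$, where $k_0$ does not depend on $n$.

Any fixed multiple of the terms with $k<k_0$ is bounded by a constant plus the $k_0$th term of $U_t$. So the drift is at most $-U_t+C$, and $\sup_t\E\,U_t\le C$. Thus $\PP(U_j>\Lambda_n)\le C/\Lambda_n$. Equation~\eqref{equ:recover} for $t\ge T_0$ and Corollary~\ref{cor:rates} for $t<T_0$ prove the second statement.
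\end{proof}

With the closures of Propositions~\ref{prop:gauss} and~\ref{prop:entropy}, Algorithm~\ref{alg:reset} stores $O(n^d)$ numbers. In the analytic case, it therefore attains mean error $\epsilon$ in $\norm{\cdot}_r$ at all times with $O(\log^{2d}(1/\epsilon))$ numbers, even if the signal grows exponentially.

\section{Loss of an unstable signal}\label{sec:example}
We now show that the resets cannot be omitted in general. Consider the scalar model with $a(x)=\lambda x$, $\lambda>0$, $\sigma=1$, $h(x)=x$, and Gaussian $\mu$. It is detectable and analytic.

\begin{proposition}\label{prop:loss}
For this model there are $\Delta_0,c>0$ such that, for all $0<\Delta\le\Delta_0$ and $N\ge2$, the sampled closure of Example~\ref{ex:sampled} with the $N$-point Gauss rule satisfies
\[
\liminf_{j\to\infty}\E\norm{\hp_{j\Delta}-\pi_{j\Delta}}\ge c
\]
in both $\norm{\cdot}_{\mathrm{BL}}$ and $\norm{\cdot}_r$.
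\end{proposition}

\begin{proof}
Let $\dot P=2\lambda P+1-P^2$ with $P_0=0$, and let $\alpha_t=\exp\int_0^t(\lambda-P_s)\dd s$. For small $\Delta$ we have $\alpha=\alpha_\Delta>1$.

Between quadratures, each atom evolves by the Kalman--Bucy equations. In the coordinate $z=x-X_t$, one step therefore consists of four operations:
\begin{enumerate}
\item reweight by $\exp(zG'-sz^2/2)$, where $s=\int_0^\Delta\alpha_t^2\dd t$;
\item map $z$ to $\alpha z+G$;
\item convolve with $\mathcal N(0,P_\Delta)$;
\item take the Gauss rule.
\end{enumerate}
Here $(G,G')$ is a centred Gaussian vector independent of the past, with the same law at every step, and $G$ is non-degenerate.

Replacing $\mathcal N(0,P_\Delta)$ by its own Gauss rule does not change the result, and Gauss nodes lie in the convex hull of the support. So the smallest node $z_j$ satisfies $z_{j+1}\ge\alpha z_j+G_{j+1}-C_N$, where $G_{j+1}$ is the value of $G$ in that step. The sum $\sum_i\alpha^{-i}(|G_i|+C_N)$ is finite almost surely. Hence there is $M_0$ such that, once $z_j\ge M_0$, the smallest node tends to infinity with conditional probability at least $1/2$.

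Fix $M\ge1$, and suppose that the current measure gives mass at least $1/M$ to $[-M,M]$. On $\{|G|,|G'|\le1\}$, the measure after the third operation has its first $2N$ moments bounded, and its Hankel matrix bounded below, by constants that depend only on $M$, $N$, and $\Delta$. Its Gauss nodes are therefore bounded. A large value of $G$ in the next step moves all nodes beyond $M_0$.

Thus, from every such state, $z_j\to\infty$ has conditional probability bounded away from zero. If such states occurred infinitely often, L\'evy's zero--one law would give $z_j\to\infty$, which is a contradiction. Hence the mass of every interval $[-M,M]$ tends to zero almost surely.

By Equation~\eqref{equ:true-tails}, it follows that $\E\,\hp_t(e^{-(x-\xi_t)^2})\to0$ along $t=j\Delta$, whereas $\E\,\pi_t(e^{-(x-\xi_t)^2})\ge c$.
\end{proof}

By Corollary~\ref{cor:rates}(b), this same filter is accurate up to times of order $e^{c\sqrt N}$. For large $N$, the failure would therefore not be seen in short simulations.

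\section{Conclusions}\label{sec:conclusions}
For detectable Lipschitz models with non-degenerate additive noise and a sub-Gaussian initial law, every realisable closure of the moment equations converges to the optimal filter, with an error that grows at most linearly in time. The rate is root-exponential when the coefficients and test functions are analytic in the sense of Corollary~\ref{cor:rates}(b). Convergence need not be uniform in time, but one rarely used reset makes it so.

The analysis has limitations. Equation~\eqref{equ:shift} needs a constant invertible dispersion, and superlinear coefficients are not covered. The errors are measured in weak metrics, as they must be for atomic closures. We have not optimised the constants or the exponent $\gamma$, and we have not studied the numerical integration of the moment SDEs.

Two questions remain open. Proposition~\ref{prop:loss} concerns the sampled closure, and we have not determined whether the autonomous Gauss closure also loses unstable signals. For unbounded $h$, Theorem~\ref{thm:main} shows that explosion of the entropy closure is unlikely, but not that it is impossible.

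\section{Related works}\label{sec:related}
The starting point of this paper is~\cite{ZS}. For the models considered here, our results establish the continuous-time convergence suggested there, and they answer the continuous-time version of its questions on error accumulation. The multidimensional quadrature of~\cite{ZS} has signed weights, so it is outside Definition~\ref{def:closure}.

The Gauss closure is the Gauss--Galerkin method of Dawson~\cite{Dawson}, which Campillo~\cite{Campillo} applied to scalar filtering. The convergence theory there is qualitative and concerns finite horizons. Without measurements, related schemes are analysed in~\cite{KS,Bal}. The entropy closure is an It\^o assumed density filter in the sense of~\cite{BHL}, and the use of entropy as a Lyapunov function follows kinetic theory~\cite{Levermore}. A recent closure based on score matching~\cite{SKF} need not come from a probability measure. To our knowledge, no earlier work gives a convergence rate for all realisable closures of Equation~\eqref{equ:ks}, or for the Gauss closure of that equation.

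Spectral schemes for the Zakai equation, such as~\cite{LMR}, come with finite-horizon error bounds in a fixed basis. Combining finite-horizon bounds with forgetting is a classical route to time-uniform approximation~\cite{BK}. It has been carried out for particle approximations of some non-ergodic discrete-time models~\cite{OR,HC} and for truncated models~\cite{CLM}. Time-uniform perturbation bounds are developed in~\cite{DG}. In contrast to these time-uniform results, Theorem~\ref{thm:main} reaches very long horizons without any forgetting.

Several of our tools are borrowed. Testing against exponentials of the measurements is the duality method of Bensoussan~\cite{Bensoussan}, and Equation~\eqref{equ:dual} is the dual backward equation studied by Kim and Mehta~\cite{KM}. Equation~\eqref{equ:shift} is a coupling by change of measure, as used for Harnack inequalities~\cite{ATW}. Lemma~\ref{lem:stability} adapts the two-copy method of~\cite{KV,DFMP}. The new ingredient is to combine duality with the tail bounds that a realisable closure satisfies under its own law for the measurements.

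\end{document}
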